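\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{\textbf{Dynamic Treatment Effects without Sequential Randomization: Smooth Exogenous Confounding in Conditionally Markov Studies}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal inference for continuously monitored subjects usually rests on sequential randomization, which rules out unmeasured confounding. We give conditions under which continuous monitoring replaces this assumption, with no instrument, proxy or parametric model. Treatment and covariates may be discrete, diffusive or both. Given an unmeasured process, they are assumed to be Markov, with unit noise, Lipschitz drift, and switching rates bounded above and below. The unmeasured process is not affected by them, and its influence is H\"older in time of order above $1/2$, with sub-Gaussian bounds. Its dimension, its law and the way it acts are unknown. We characterize observational equivalence exactly: the data determine the distribution of the subject-specific dynamics up to Doob transforms, that is, up to selection on the final state. Under mean reversion, the counterfactual law under any dynamic regime of linear growth, or any regular modification of the actual treatment mechanism, is then determined up to a total variation error that is exponentially small in the length of follow-up. It is determined exactly if follow-up is unbounded. It is also determined exactly from any observation window if the confounding is analytic in time, which includes time-invariant confounding. Counterexamples show that identification can fail below H\"older order $1/2$, on any equally spaced grid, and without exogeneity, and that the exponentially small error cannot be removed in general.
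\end{abstract}

\section{Introduction}

An observational study can inform treatment decisions only if the effect of a treatment can be separated from the reasons it was given. In longitudinal studies the standard way to do so is the sequential randomization assumption (SRA) of \citet{robins86}: the recorded history contains every common cause of the next treatment and the outcome. The assumption is often doubtful. Frailty, an unrecorded infection or a hormonal cycle can influence both treatment and response.

Bedside monitors and wearable sensors now record treatment and response almost continuously. For such functional longitudinal data (FLD), \citet{ying24} proposed a framework for dynamic treatment regimes (DTRs), including regimes that modify the actual treatment mechanism. That paper also singles out studies with a discrete treatment and continuously varying covariates. It relies on a continuous-time SRA, and it lists the removal of this assumption as a future direction, suggesting instruments or proxies.

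We ask whether continuous observation can itself remove the need for SRA. In an arbitrarily short time, a subject has a small but positive chance of running through any cycle of states any number of times. A smooth confounder hardly changes during that time. In the population, therefore, each moment contains something like a repeated crossover experiment. We determine exactly how much these experiments reveal.

Throughout, each subject follows his or her own unobserved, time-varying Markov mechanism. The mechanism is exogenous, is H\"older in time of order above $1/2$, and obeys the bounds of Assumption~\ref{a:smooth}. It may confound treatment and response in an otherwise arbitrary way. Our results are as follows.
\begin{enumerate}
\item Two models give the same observed law if and only if they can be coupled so that each subject has the same data in both, and mechanisms that differ by a Doob transform (Theorem~\ref{t:equiv}).
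\item Under mean reversion, two such models give counterfactual laws within $Ce^{-c(T-\tau)}$ in total variation, for every regime of Section~\ref{s:param}. Here $T$ is the length of follow-up and $\tau$ is the horizon of the regime (Theorem~\ref{t:bound}). The counterfactual law need not be absolutely continuous with respect to the observed law.
\item Under mean reversion, the entire distribution of subject-specific mechanisms is identified if $T=\infty$. It is identified for every $T>0$ if the mechanisms are analytic in time (Theorem~\ref{t:point}).
\item The threshold $1/2$ cannot be lowered, neither exogeneity nor continuous observation can be dropped, and the error in item 2 does not in general decay faster than exponentially (Proposition~\ref{p:sharp}).
\end{enumerate}
These results concern the population. We do not propose an estimator, and we do not cover death or censoring.

Section~\ref{s:pre} sets notation and Section~\ref{s:param} defines the regimes. Section~\ref{s:id} gives the assumptions and main results, and Section~\ref{s:sharp} examines their limits. Section~\ref{s:related} reviews the literature and Section~\ref{s:disc} concludes. All proofs are in the appendices.

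\section{Preliminaries}\label{s:pre}

We begin with the processes.
\begin{enumerate}
\item The treatment is $A(t)=(I^A(t),X^A(t))$. The measured covariates, which include the outcomes, are $L(t)=(I^L(t),X^L(t))$. The \emph{label} $I=(I^A,I^L)$ takes values in a finite product set $\cI$, and $X=(X^A,X^L)$ takes values in $\R^d$. Any of the four components may be absent. A binary treatment with a continuous biomarker is one example, and a purely discrete multistate process ($d=0$) is another.
\item The state is $Z(t)=(I(t),X(t))$, with generic value $z=(i,x)$. The observed data are $\bar Z(T)=\{Z(t):0\le t\le T\}$, where $T>0$. We write $i\sim j$ when two labels differ in exactly one of their two components. All labels have the same number $n_0$ of neighbours.
\item A \emph{mechanism} $\theta=(H,q)$ consists of a drift $H(t,i,x)\in\R^d$ and switching rates $q_{ij}(t,x)>0$ for $i\sim j$, defined for all $t\ge0$. The functions $H$, $\nabla H$ and $q$ are continuous in $(t,x)$, where $\nabla$ acts on $x$. The generator is
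\[
\cL_t f(i,x)=\tfrac12\Delta f(i,x)+H(t,i,x)\cdot\nabla f(i,x)+\sum_{j\sim i}q_{ij}(t,x)\{f(j,x)-f(i,x)\}.
\]
Thus $\dd X=H(t,Z)\,\dd t+\dd W$ for a standard Brownian motion $W$, and $I$ switches at the rates $q$.
\item Each subject has a random, unobserved mechanism $\Theta$. For example, $H(t,z)=h\{z,U(t)\}$ and $q_{ij}(t,x)=r_{ij}\{x,U(t)\}$, where $h$ and $r$ are unknown functions and $U$ is an unmeasured process of any dimension. A \emph{model} is a joint law of $(\Theta,Z(0))$. Primes refer to a second model.
\end{enumerate}

We next fix notation for measures. Let $\P_{\theta,\zeta}$ be the law of the Markov process with mechanism $\theta$ started at $\zeta$. Let $\W_\zeta$ be this law when $H=0$ and $q=1$. For drifts of linear growth and rates bounded above and below, Girsanov's theorem \citep[Chapter III]{js03} gives, on $[0,T]$,
\begin{equation}\label{e:lik}
\Lambda_\theta:=\frac{\dd\P_{\theta,\zeta}}{\dd\W_\zeta}
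=e^{n_0T}\exp\Big\{\int_0^T H\cdot\dd X-\int_0^T\Big(\tfrac12|H|^2+\sum_{j\sim I(t)}q_{I(t)j}\Big)\dd t\Big\}
\prod_{t:\,I(t)\ne I(t-)}q_{I(t-)I(t)},
\end{equation}
with all coefficients evaluated along the path. We write $\|\P-\P'\|_{\rm TV}=\sup_F|\P(F)-\P'(F)|$.

\section{Causal Parameters of Interest}\label{s:param}

An intervention changes the way treatment is assigned. It leaves unchanged the subject's covariate drift $H^L$ and the rates at which $I^L$ switches, viewed as functions of time and state.

\begin{Def}[Regimes]\label{d:regime}
A regime $\G$ with constant $K_\G$ is of one of two types.
\begin{enumerate}
\item[(a)] \emph{Assignment rules.} The treatment $A(t)$ is a predictable function of the covariate history, of $Z(0)$ and of an independent randomizer, with
\[
|X^A(t)|\le K_\G\Big\{1+|X(0)|+\sup_{s\le t}|X^L(s)|\Big\}.
\]
\item[(b)] \emph{Regular modifications of the actual mechanism.} The treatment drift $H^A$ is replaced by $g_t(\bar Z,H^A)$, and each treatment switching rate $q_{ij}$ by $g_t^{j}(\bar Z,q_{ij})$. These functions are predictable in the path and $K_\G$-Lipschitz in their last argument. They satisfy $|g_t(\bar Z,0)|\le K_\G\{1+\sup_{s\le t}|X(s)|\}$ and $K_\G^{-1}\le g_t^j\le K_\G$.
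\end{enumerate}
\end{Def}

Type (a) includes ``always treat'', fixed dose curves, and discontinuous feedback rules such as ``treat while glucose exceeds a cutoff''. Type (b) includes multiplying the subject's rate of starting treatment by a constant, and shifting or thresholding the drift of the dose. Either type may depend on the observed law.

Given $(\Theta,Z(0))$, the intervened system has drifts of linear growth and rates bounded above and below. Girsanov's theorem therefore gives it a unique law. For type (a), the theorem is applied to the covariates alone. Averaging over $(\Theta,Z(0))$ gives the \emph{counterfactual law} $\P^\G_\tau$ of the path $\bar Z_\G(\tau)$ on $[0,\tau]$. As in \citet{ying24}, the parameters of interest are the means
\begin{equation}\label{e:target}
\E\big[\nu\{\bar Z_\G(\tau)\}\big],
\end{equation}
where we allow any bounded measurable $\nu$.

\section{Identification}\label{s:id}

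\subsection{Identification assumptions}

\begin{assump}[Exogenous Markov mechanism]\label{a:exo}
Given $(\Theta,Z(0))$, the process $Z$ has law $\P_{\Theta,Z(0)}$.
\end{assump}

Treatment and measured covariates may feed back on each other, and $\Theta$ may drive both. The initial state may depend on $\Theta$ in any way. The assumption excludes unmeasured mediators: the past of $Z$ affects its future only through the current state.

\begin{assump}[Smooth confounding]\label{a:smooth}
There are constants $\alpha\in(1/2,1]$ and $K\ge2$, and functions $N_0,N_1,\ldots$ of $(\Theta,Z(0))$ with $\E\exp(N_k^2/K)\le K$, such that almost surely $|X(0)|\le N_0$ and, for all labels, all $x$, all $k$ and all $s,t\in[k,k+1]$,
\begin{gather}
\|\nabla H\|\le K,\quad |H(t,i,x)-H(t,j,x)|\le K,\quad K^{-1}\le q_{ij}\le K,\quad |H(t,i,0)|\le N_k,\label{e:bounds}\\
|H(t,i,x)-H(s,i,x)|+|q_{ij}(t,x)-q_{ij}(s,x)|\le N_k(1+|x|)|t-s|^\alpha.\label{e:holder}
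\end{gather}
\end{assump}

Condition \eqref{e:holder} says that the confounding is smoother than Brownian motion. The constant $K$ may be large, so the confounding need not be weak or slow. It need not be stationary or Markov either.

\begin{assump}[Mean reversion]\label{a:revert}
Almost surely, for all $t,i,x,y$,
\[
\{H(t,i,x)-H(t,i,y)\}\cdot(x-y)\le |x-y|\,\big(K-|x-y|/K\big).
\]
\end{assump}

This holds for large $K$ when $H(t,z)=-\Gamma x+h\{z,U(t)\}+V(t)$, where $\Gamma$ is a fixed positive definite matrix, $h$ is bounded, and $U,V$ are unmeasured. It is vacuous when $d=0$.

\subsection{Identification formulas}

Fix $T<\infty$. We first describe the experiments contained in the observed law. For a mechanism $\theta$, put
\[
\Phi(t,i,x)=\tfrac12|H(t,i,x)|^2+\tfrac12\dv H(t,i,x)+\sum_{j\sim i}q_{ij}(t,x).
\]

\begin{Def}[Routes and action]
A \emph{route} is a finite succession of the moves below, each starting at the time and state where the previous one ends. Its \emph{action} $S_\theta$ is the sum of the actions of its moves.
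\begin{center}
\begin{tabular}{ll}
\hline
Move & Action\\
\hline
wait at $z$ from time $s$ to time $t>s$ & $-\int_s^t\Phi(r,z)\,\dd r$\\[2pt]
slide from $(i,x)$ to $(i,y)$ at time $t$ & $\int_0^1H\{t,i,x+r(y-x)\}\cdot(y-x)\,\dd r$\\[2pt]
switch from $(i,x)$ to $(j,x)$, $j\sim i$, at time $t$ & $\log q_{ij}(t,x)$\\[2pt]
reversed switch from $(j,x)$ to $(i,x)$ at time $t$ & $-\log q_{ij}(t,x)$\\
\hline
\end{tabular}
\end{center}
A \emph{chain} is a succession of moves without waits. It can be performed at any single time. Using reversed switches, it can be retraced with the opposite action.
\end{Def}

\begin{prp}[Route formula]\label{p:route}
Under Assumptions~\ref{a:exo} and \ref{a:smooth}, for almost every initial state $\zeta$, the observed law determines
$\E\{\exp S_\Theta(\rho)\mid Z(0)=\zeta\}$
for every route $\rho$ that starts at $(0,\zeta)$ and ends at time $T$.
\end{prp}

Each route gives only one first moment. We obtain distributions by combining routes.

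Fix a base state $o=(i_o,0)$. The \emph{standard chain} to $z=(i,x)$ slides from $o$ to $(i_o,x)$ and then follows a fixed sequence of switches from $i_o$ to $i$, empty if $i=i_o$. Let $\Psi(t,z)$ be its action at time $t$. Let $B(t,\ell)$ be the action at time $t$ of a closed chain $\ell$ from $o$ to $o$. Define
\begin{align*}
D(t,z)&=\Psi(t,z)-\Psi(0,z)+\int_0^t\{\Phi(r,z)-\Phi(r,o)\}\,\dd r,\\
w_\theta(\zeta,z)&=\exp\Big\{\Psi(T,z)-\Psi(0,\zeta)-\int_0^T\Phi(r,o)\,\dd r\Big\}.
\end{align*}

\begin{Def}[Bridge class]
The \emph{bridge class} $\cC_T(\theta)$ is the collection of all $B(t,\ell)$ and $D(t,z)$ with $t\le T$. By continuity it suffices to take $t/T$ and all spatial coordinates rational, so $\cC_T(\Theta)$ is a random sequence.
\end{Def}

Choose times $0=s_0<\cdots<s_p=T$, states $z,z_1,\ldots,z_r$, and weights $\lambda_{ab}>0$ with $\sum_{b=1}^r\lambda_{ab}<1$ for $a=1,\ldots,p$. Choose also finitely many closed chains $\ell_v$, times $t_v\in\{s_0,\ldots,s_p\}$ and integers $k_v\ge0$. Divide each $[s_{a-1},s_a]$ into $n$ equal cells, and define a random route $\rho_n$, independent of the subject, as follows.
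\begin{itemize}
\item At time $0$, retrace the standard chain from $\zeta$ to $o$.
\item Independently in each cell of $[s_{a-1},s_a]$, select $z_b$ with probability $\lambda_{ab}$, and $o$ otherwise. Take the standard chain to the selected state, wait until the cell ends, and retrace the chain.
\item At time $t_v$, while at $o$, perform $\ell_v$ exactly $k_v$ times.
\item Finally, at time $T$, take the standard chain to $z$.
\end{itemize}

\begin{prp}[Time-sharing formula]\label{p:share}
Under Assumptions~\ref{a:exo} and \ref{a:smooth}, for almost every $\zeta$ and conditionally on $Z(0)=\zeta$,
\begin{equation}\label{e:share}
\lim_{n\to\infty}\E\, e^{S_\Theta(\rho_n)}
=\E\Big[w_\Theta(\zeta,z)\exp\Big\{\sum_vk_vB(t_v,\ell_v)-\sum_{a,b}\lambda_{ab}\big(D(s_a,z_b)-D(s_{a-1},z_b)\big)\Big\}\Big].
\end{equation}
Consequently, for every $z$, the observed law determines the finite measure
\[
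\mu_{\zeta,z}(\cdot)=\E\big[w_\Theta(\zeta,z)\,1\{\cC_T(\Theta)\in\cdot\}\mid Z(0)=\zeta\big].
\]
\end{prp}

A route occupies one state at a time, but rapid alternation spreads its time over many states. This turns first moments into a joint Laplace transform. The error of the alternation is governed by the quadratic variation of $D$ in time, which is why the exponent $1/2$ appears.

\subsection{Identification of treatment effects}

\begin{Def}[Doob transform]
A mechanism $\theta'$ is a \emph{Doob transform} of $\theta$ on $[0,T]$ if there is a function $\psi(t,i,x)$, of class $C^{1,2}$ in $(t,x)$, such that for $t\le T$,
\[
H'=H+\nabla\psi,\qquad q'_{ij}=q_{ij}\,e^{\psi(t,j,x)-\psi(t,i,x)},\qquad(\partial_t+\cL_t)e^\psi=0 .
\]
\end{Def}

A Doob transform reweights the path law by $\exp[\psi\{T,Z(T)\}-\psi\{0,Z(0)\}]$. It thus represents selection on the final state. Two mechanisms are related in this way exactly when they have the same bridge class (Lemma~\ref{l:gauge}).

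\begin{thm}[Observational equivalence]\label{t:equiv}
Let $T<\infty$. For two models satisfying Assumptions~\ref{a:exo} and \ref{a:smooth}, the following are equivalent.
\begin{enumerate}
\item[(i)] They give the same law to $\bar Z(T)$.
\item[(ii)] They give the same law to $(\cC_T(\Theta),Z(0),Z(T))$.
\item[(iii)] They can be coupled so that, almost surely, $\bar Z(T)=\bar Z'(T)$ and $\Theta'$ is a Doob transform of $\Theta$ on $[0,T]$.
\end{enumerate}
\end{thm}

This describes the identified set of models exactly. A competing explanation of the data cannot freely exchange causation for confounding. Subject by subject, all it can do is reweight the final state. Mean reversion makes the influence of this reweighting fade backward in time.

\begin{thm}[Finite follow-up]\label{t:bound}
Let two models satisfy Assumptions~\ref{a:exo}--\ref{a:revert} with constant $K$, and give the same law to $\bar Z(T)$. For every $\tau\le T<\infty$ and every regime $\G$ of Definition~\ref{d:regime},
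\[
\|\P^\G_\tau-\P'^{\,\G}_\tau\|_{\rm TV}\le Ce^{-c(T-\tau)}.
\]
The constant $c>0$ depends only on $K$, $d$ and $\cI$. The constant $C$ depends also on $\tau$ and $K_\G$.
\end{thm}

The identified set for \eqref{e:target} therefore has exponentially small diameter, uniformly over $|\nu|\le1$ and over regimes with a given constant. This is not an effect of averaging over a long record, since the confounder at late times may be independent of the confounder on $[0,\tau]$.

Call a model \emph{analytic in time} if, almost surely and for every closed ball $F\subset\R^d$, the maps $t\mapsto H(t,i,\cdot)\in C^1(F)$ and $t\mapsto q_{ij}(t,\cdot)\in C(F)$ are real analytic on $(0,\infty)$. Every model with a time-invariant confounder has this property. So does a model whose coefficients are analytic functions of $x$ and of an analytic hidden trajectory, such as a finite sum of sinusoids with random periods and phases.

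\begin{thm}[Point identification]\label{t:point}
Let two models satisfy Assumptions~\ref{a:exo}--\ref{a:revert}. Suppose that either
\begin{enumerate}
\item[(a)] they give the same law to $Z$ on $[0,\infty)$; or
\item[(b)] both are analytic in time, and they give the same law to $\bar Z(T)$ for some $T>0$.
\end{enumerate}
Then they give the same joint law to $(\Theta,Z)$ on $[0,\infty)$. In particular, they agree on \eqref{e:target} for every regime of Definition~\ref{d:regime} and every $\tau<\infty$.
\end{thm}

In these cases the mechanism might as well have been measured, as far as population quantities are concerned. The observed law determines how the subject-specific mean benefit of one regime over another is distributed across subjects. It also determines whether the treatment drift and rates are functions of the observed history, that is, whether SRA holds.

\section{Understanding the Assumptions}\label{s:sharp}

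In this section there are no labels, $Z=(A,L)\in\R^2$ and $Z(0)=0$. Fix $\tau>0$, and let $\beta$ be the mean of $L(\tau)$ when the dose is held at $1$.

\begin{prp}[Limits of identification]\label{p:sharp}
In each case below there are two models with the stated properties and different values of $\beta$.
\begin{enumerate}
\item[(a)] \emph{Rough confounding.} They have the same observed law on $[0,\infty)$. They satisfy Assumptions~\ref{a:exo}--\ref{a:revert}, except that $\alpha$ is any prescribed number in $(0,1/2)$.
\item[(b)] \emph{Discrete observation.} For a prescribed $\delta>0$, they give the same law to $\{Z(k\delta)\}_{k\ge0}$. They satisfy Assumptions~\ref{a:exo}--\ref{a:revert} with $\alpha=1$.
\item[(c)] \emph{Hidden feedback.} They have the same observed law on $[0,\infty)$ and obey the bounds of Assumptions~\ref{a:smooth} and \ref{a:revert}. One satisfies Assumption~\ref{a:exo}. In the other, the mechanism responds to the past of $Z$, and continues to do so under intervention.
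\item[(d)] \emph{Finite follow-up.} For any sufficiently large $T$, they have the same observed law on $[0,T]$ and satisfy Assumptions~\ref{a:exo}--\ref{a:revert} with constants free of $T$. Their values of $\beta$ differ by an amount of exact order $e^{-2T}$. Their counterfactual laws differ in total variation by at least a constant times $e^{-4T}$.
\end{enumerate}
\end{prp}

Part (b) shows that Theorem~\ref{t:point}(a) fails for regular longitudinal data, however fine the grid and however long the study. Part (d) shows that the error in Theorem~\ref{t:bound} is real. We have not determined the best constant $c$, or what happens at $\alpha=1/2$.

\section{Related Work}\label{s:related}

\subsection{Causal inference in continuous time}

Identification under versions of SRA is developed for point processes by \citet{rytgaard22} and \citet{ryalen26}, and for continuous paths by \citet{sun22} and \citet{ying22,ying24}. These works allow general history dependence, which Assumption~\ref{a:exo} does not. Neither set of assumptions implies the other.

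Work that allows unmeasured confounding draws on the sources of information in Table~\ref{tab}. We know of no earlier result that identifies the effects of general DTRs, without an auxiliary variable, when a time-varying confounder of unknown dimension and law enters all coefficients nonparametrically.

\begin{table}[ht]
\centering
\caption{Sources of identification under unmeasured confounding.}\label{tab}
\begin{tabular}{ll}
\hline
Source & Reference\\
\hline
Proxies, in discrete time & \citet{ying23}\\
An instrumental process & \citet{pennig26}\\
A parametric latent variable model & \citet{zhu26}\\
An observable latent state & \citet{wendland26}\\
Structured linear dynamics & \citet{wang24,vicente26}\\
Smoothness of an exogenous Markov mechanism & This paper\\
\hline
\end{tabular}
\end{table}

\subsection{Heterogeneity and state dependence}

Separating state dependence from unobserved heterogeneity is a classical problem \citep{heckman81}. The closest results use repeated transitions by the same subject. \citet{df80} characterize mixtures of recurrent time-homogeneous Markov chains observed forever. \citet{honore93} and \citet{abbring03} identify duration models with time-invariant heterogeneity, the latter obtaining treatment effects without instruments. \citet{ks09} identify finite mixtures of dynamic models. \citet{hs12} allow a time-varying hidden Markov state, under invertibility and other conditions. Our use of repeated closed chains is in this tradition. The time-sharing formula is what allows the heterogeneity to vary in time without a model for its evolution.

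\subsection{Probabilistic tools}

On continuous paths, the action is the drift-dependent part of the Onsager--Machlup functional \citep[Section VI.9]{iw89}. The quantities $B$ and $D$ are integrated forms of the reciprocal characteristics, which determine the bridges of a given Markov process. See \citet{clark91} for diffusions and \citet{cl17} for walks on graphs. Lemma~\ref{l:gauge} is a version of that known fact. Our contribution is that a \emph{mixture} reveals the full distribution of these characteristics, and that this identifies treatment effects. The contraction step in Lemma~\ref{l:decay} follows \citet{hm11}. The example for Proposition~\ref{p:sharp}(d) is of the type studied by \citet{rp81}.

\section{Discussion}\label{s:disc}

\subsection{Summary of the Paper}

For conditionally Markov treatment and covariates, smooth exogenous confounding can hide only selection on the final state. Under mean reversion, this leaves an exponentially small ambiguity in the effects of DTRs. No ambiguity remains under unbounded follow-up or analytic time dependence.

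\subsection{Future Directions}
\begin{itemize}
\item \emph{Estimation.} Our formulas use rare paths and invert a Laplace transform, so we expect slow rates over the full model. The rates, and the submodels that improve them, remain to be found.
\item \emph{Irreversible events.} The proofs use the fact that every switch can be followed by a return. Death and censoring need other ideas.
\item \emph{Hidden feedback.} Proposition~\ref{p:sharp}(c) rules out a general extension, but bounded feedback may still give informative bounds.
\end{itemize}

\appendix

\section{Proofs of the Identification Formulas}

In this appendix we condition on $Z(0)=\zeta$ throughout. Put $N=1+\sum_{k\le T}N_k$. There is $c_0>0$ such that, for almost every $\zeta$, the conditional mean $\E\exp(c_0N^2)$ is finite. Fix such a $\zeta$. Constants $C$ may depend on $K$, $T$ and the fixed paths or states under discussion. They do not depend on $\Theta$ or on the indices $m,n$ that tend to infinity. Since $\Phi\ge-dK/2$, every fixed route satisfies
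\begin{equation}\label{e:dom}
\exp S_\Theta(\rho)\le e^{CN}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:route}]
\emph{Step 1: actual paths.} Let $\gamma$ be a continuous piecewise linear path in $\R^d$, and let $\iota$ be a label path with at most $J$ switches, such that $(\iota_0,\gamma_0)=\zeta$. Define
\[
S_\Theta(\iota,\gamma)=\int_0^TH(t,\iota_t,\gamma_t)\cdot\dot\gamma_t\,\dd t-\int_0^T\Phi(t,\iota_t,\gamma_t)\,\dd t+\sum_{t:\,\iota_t\ne\iota_{t-}}\log q_{\iota_{t-}\iota_t}(t,\gamma_t).
\]
We show that the observed law determines $\E\exp S_\Theta(\iota,\gamma)$.

Write $\W_\zeta=\W^I\otimes\W^X$. Let $Q_m$ be the law of $\gamma+Y$, where $\dd Y=-mY\dd t+\dd W$ and $Y_0=0$. Then $Q_m\ll\W^X$. Let $\chi\ge0$ be a bounded function of the label path that vanishes on paths with more than $J$ switches. By \eqref{e:lik} and Tonelli's theorem,
\begin{equation}\label{e:test}
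\E\Big\{\chi(I)\frac{\dd Q_m}{\dd\W^X}(X)\Big\}=\int\chi(\iota)\,\E\Lambda_\Theta(\iota,\gamma+Y)\,\W^I(\dd\iota),
\end{equation}
where $Y$ is independent of $\Theta$. The left side depends only on the observed law.

Put $f_t=H(t,\iota_t,\gamma_t)$ and $g_t=H(t,\iota_t,\gamma_t+Y_t)-f_t$, so that $|g_t|\le K|Y_t|$. The stochastic integral in $\Lambda_\Theta(\iota,\gamma+Y)$ equals
\begin{equation}\label{e:four}
\int(f+g)\cdot\dot\gamma\,\dd t+\int f\cdot\dd Y+\int g\cdot\dd W-m\int g\cdot Y\,\dd t .
\end{equation}
We find its limit in probability for fixed $\Theta$ and $\iota$.

Since $Y_t=W_t-\int_0^tme^{-m(t-s)}W_s\,\dd s$, we have $\sup_{t\le T}|Y_t|\to0$. Hence the first term tends to $\int f\cdot\dot\gamma\,\dd t$ and the third to zero.

Extend $f$ by zero outside $[0,T]$. It is bounded by $CN$, has at most $J+2$ jumps, and is $\alpha$-H\"older with constant $CN$ between them. Thus $\|f_{\cdot+h}-f\|_{L^2}^2\le CN^2h$ for all $h>0$. The second term in \eqref{e:four} equals
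\[
\int_0^T\Big\{\int_0^\infty me^{-mh}(f_s-f_{s+h})\,\dd h\Big\}\cdot\dd W_s .
\]
Given $\Theta$, it is centred Gaussian with variance at most $CN^2/m$.

It\^o's formula for $YY^\top$ gives $m\int_0^tY_sY_s^\top\dd s\to(t/2)\mathrm{Id}$ in probability for each $t$. Also $g_t=\nabla H(t,\iota_t,\gamma_t)Y_t+o(|Y_t|)$ uniformly in $t$, and the matrix here is piecewise continuous in $t$. Approximating it uniformly by step functions shows that the last term in \eqref{e:four} tends to $-\frac12\int\dv H(t,\iota_t,\gamma_t)\,\dd t$.

The other factors in \eqref{e:lik} converge by continuity. Therefore
\[
\Lambda_\Theta(\iota,\gamma+Y)\to e^{n_0T}\exp S_\Theta(\iota,\gamma)\quad\text{in probability}.
\]

We next check uniform integrability. It\^o's formula for $|Y|^2$ gives, for $\lambda>0$ and $m\ge2\lambda$,
\[
\lambda m\int|Y|^2\dd t\le\lambda Td+2\lambda\int Y\cdot\dd W-2\lambda^2\int|Y|^2\dd t .
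\]
Hence $\E\exp(\lambda m\int|Y|^2\dd t)\le e^{\lambda Td}$. The first and last terms in \eqref{e:four} together are at most $CN+Cm\int|Y|^2\dd t$. For the third, Cauchy--Schwarz and the exponential supermartingale give
\[
\E\Big\{\exp\Big(\lambda\int g\cdot\dd W\Big)\,\Big|\,\Theta\Big\}\le\Big\{\E\exp\Big(2\lambda^2K^2\int|Y|^2\dd t\Big)\Big\}^{1/2}.
\]
The remaining factors in \eqref{e:lik} are bounded above by a constant. H\"older's inequality now yields
\[
\E\{\Lambda_\Theta(\iota,\gamma+Y)^2\mid\Theta\}\le \exp(CN+CN^2/m)
\]
for large $m$, uniformly in $\iota$. The right side has bounded mean for large $m$.

We may thus pass to the limit in \eqref{e:test}. As $\chi$ is arbitrary, this determines $\E\exp S_\Theta(\iota,\gamma)$ for $\W^I$-almost every $\iota$. For a fixed sequence of labels, this mean is continuous in the switching times, by dominated convergence with the bound $e^{CN}$. The switching times have a positive density under $\W^I$. So the mean is determined for every $\iota$ whose switches lie in $(0,T)$.

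\emph{Step 2: instantaneous moves.} Consider a route without reversed switches. Give each slide and switch its own time interval of length $\eta$, taken from an adjacent wait. This produces a path as in Step 1, whose action tends to that of the route as $\eta\to0$. These paths have fixed range, length and number of switches, so \eqref{e:dom} holds uniformly in $\eta$. Dominated convergence proves the claim for such routes.

\emph{Step 3: reversed switches.} A reversed switch from $j$ to $i$ contributes the factor $1/q_{ij}=q_{ji}/u$ to $\exp S_\Theta$, where $u=q_{ij}q_{ji}\in[K^{-2},K^2]$. An ordinary switch from $j$ to $i$, followed by $k$ round trips $i\to j\to i$ at the same time, contributes $q_{ji}u^k$. Polynomials approximate $1/u$ uniformly on $[K^{-2},K^2]$. By \eqref{e:dom}, the required mean is therefore a limit of known linear combinations of means for routes with one fewer reversed switch. Induction completes the proof.
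\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:share}]
Put $z_0=o$ and $\lambda_{a0}=1-\sum_{b\ge1}\lambda_{ab}$, and note that $\Psi(t,o)=D(t,o)=0$. For a cell $[s,t]$, write $\delta D_b=D(t,z_b)-D(s,z_b)$, and define $\delta\Psi_b$ likewise. Spending this cell at $z_b$ has action
\begin{equation}\label{e:cell}
-\delta\Psi_b-\int_s^t\Phi(r,z_b)\,\dd r=-\delta D_b-\int_s^t\Phi(r,o)\,\dd r .
\end{equation}
Averaging over the independent selections gives
\begin{equation}\label{e:prod}
\E\{e^{S_\Theta(\rho_n)}\mid\Theta\}=w_\Theta(\zeta,z)\,e^{\sum_vk_vB(t_v,\ell_v)}\prod_{a=1}^p\ \prod_{\text{cells of }[s_{a-1},s_a]}\ \sum_{b=0}^r\lambda_{ab}e^{-\delta D_b}.
\end{equation}
For fixed $\Theta$, we have $\delta D_b=O(n^{-\alpha})$ uniformly over cells. The logarithm of each inner sum is therefore $-\sum_b\lambda_{ab}\delta D_b+O(n^{-2\alpha})$. The main terms telescope, and the errors sum to $O(n^{1-2\alpha})\to0$. So \eqref{e:prod} converges to the integrand in \eqref{e:share}.

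For domination we use the left side of \eqref{e:cell}. We have $\Phi\ge-dK/2$ and $|\delta\Psi_b|\le CNn^{-\alpha}$. Hoeffding's lemma gives
\[
\sum_b\lambda_{ab}e^{-\delta\Psi_b}\le\exp\Big(-\sum_b\lambda_{ab}\delta\Psi_b+CN^2n^{-2\alpha}\Big).
\]
After telescoping, \eqref{e:prod} is at most $\exp(CN+CN^2n^{1-2\alpha})$. For large $n$ this is bounded by the integrable variable $\exp(CN+c_0N^2/2)$, which proves \eqref{e:share}.

For each $n$, the mean on the left of \eqref{e:share} is a finite average of quantities determined by Proposition~\ref{p:route}. So the right side is determined.

Each $B(t,\ell)$ is a bounded random variable. Indeed, the displacements in a closed chain sum to zero, so $H$ may be replaced in its action by $H-H(t,o)$. By \eqref{e:bounds}, this difference is bounded along the chain. Polynomials in the variables $e^{B(t_v,\ell_v)}$ therefore approximate every continuous function of $(B(t_v,\ell_v))_v$ uniformly. Hence the right side of \eqref{e:share} remains determined when $\exp\sum_vk_vB(t_v,\ell_v)$ is replaced by any nonnegative continuous function of these variables.

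The result is the Laplace transform of a finite measure for the increments of $D$. It is finite and known on a nonempty open set of $\lambda$, so it determines that measure. Since $D(0,\cdot)=0$, all finite-dimensional marginals of $\mu_{\zeta,z}$ are determined.
\end{proof}

\section{Proof of Theorem~\ref{t:equiv}}

\begin{lem}\label{l:gauge}
Let $\theta,\theta'$ satisfy \eqref{e:bounds}. Then $\cC_T(\theta)=\cC_T(\theta')$ if and only if $\theta'$ is a Doob transform of $\theta$ on $[0,T]$. In that case, as measures on paths $\omega$ over $[0,T]$,
\begin{equation}\label{e:common}
\frac{\P_{\theta,\zeta}(\dd\omega)}{w_\theta\{\zeta,\omega(T)\}}=\frac{\P_{\theta',\zeta}(\dd\omega)}{w_{\theta'}\{\zeta,\omega(T)\}}.
\end{equation}
\end{lem}

\begin{proof}
Suppose $H'=H+\nabla\psi$ and $q'_{ij}=q_{ij}e^{\psi(t,j,x)-\psi(t,i,x)}$. Direct calculation gives $e^{-\psi}\cL_te^\psi=\Phi'-\Phi$. The last condition in the definition of a Doob transform is thus equivalent to
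\begin{equation}\label{e:hj}
\partial_t\psi+\Phi'-\Phi=0 .
\end{equation}
For a Doob transform, the action of every move therefore changes by the increment of $\psi$ along that move. It follows that $B$ and $D$ are unchanged, and that
\[
w_{\theta'}(\zeta,z)/w_\theta(\zeta,z)=e^{\psi(T,z)-\psi(0,\zeta)}.
\]
By \eqref{e:lik}, \eqref{e:hj} and It\^o's formula,
\[
\log\frac{\Lambda_{\theta'}}{\Lambda_\theta}=\int\nabla\psi\cdot\dd X+\int\big(\partial_t\psi+\tfrac12\Delta\psi\big)\dd t+\sum_{t}\big[\psi\{t,Z(t)\}-\psi\{t,Z(t-)\}\big]=\psi\{T,Z(T)\}-\psi(0,\zeta).
\]
This proves \eqref{e:common}.

Conversely, suppose that the bridge classes agree, and put
\[
\psi(t,z)=\Psi'(t,z)-\Psi(t,z)-\int_0^t(\Phi'-\Phi)(r,o)\,\dd r .
\]
Close any slide or switch from $z$ to $\tilde z$ with the standard chain to $z$ and the retraced standard chain to $\tilde z$. Equality of $B$ shows that the action of this move changes by $\psi(t,\tilde z)-\psi(t,z)$. Hence $\nabla\psi=H'-H$ and $q'_{ij}/q_{ij}=e^{\psi(t,j,x)-\psi(t,i,x)}$. Equality of $D$ gives
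\[
\psi(t,z)-\psi(0,z)=-\int_0^t(\Phi'-\Phi)(r,z)\,\dd r .
\]
So $\psi$ is $C^{1,2}$ and satisfies \eqref{e:hj}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:equiv}]
Clearly (iii) implies (i). We show that each of (i) and (ii) implies
\begin{equation}\label{e:joint}
(\cC_T(\Theta),\bar Z(T))\ \text{has the same law in both models.}
\end{equation}
This suffices. Statement \eqref{e:joint} contains (i) and (ii). For (iii), draw the pair in \eqref{e:joint} from its common law, draw $\Theta$ and $\Theta'$ from their regular conditional laws given this pair, and apply Lemma~\ref{l:gauge}.

Under (i) or (ii) the initial laws agree, so we may condition on $Z(0)=\zeta$. The laws of $\cC_T(\Theta)$ and $\cC_T(\Theta')$ are then equivalent. Under (ii) they are equal. Under (i) this follows from Proposition~\ref{p:share}, because $w>0$. Call the first law $\pi$.

Average the measure on the left of \eqref{e:common} over the regular conditional law of $\Theta$ given $\cC_T(\Theta)=c$. This defines a measurable kernel $\kappa(c,\dd\omega)$. For $\pi$-almost every $c$, it equals the measure \eqref{e:common} for every mechanism of class $c$. Its image under $\omega\mapsto\omega(T)$ is $\sigma$-finite and equivalent to the product $\dd z$ of counting and Lebesgue measure.

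Let $a(c,z)$ and $a'(c,z)$ be densities of $\mu_{\zeta,z}$ and $\mu'_{\zeta,z}$ with respect to $\pi$. Integrating $w$ against the regular conditional laws of the mechanisms gives jointly measurable versions. The law of $(\cC_T(\Theta),\bar Z(T))$ is then
\begin{equation}\label{e:factor}
a\{c,\omega(T)\}\,\kappa(c,\dd\omega)\,\pi(\dd c),
\end{equation}
and the same holds in the second model with $a'$ in place of $a$.

Under (i), Proposition~\ref{p:share} gives $a(\cdot,z)=a'(\cdot,z)$ $\pi$-almost everywhere for each $z$. By Fubini's theorem, $a=a'$ almost everywhere for $\pi(\dd c)\,\dd z$. Under (ii), the same conclusion follows by comparing the marginals of $(c,\omega(T))$ in \eqref{e:factor}. In both cases the two measures \eqref{e:factor} coincide, which proves \eqref{e:joint}.
\end{proof}

\section{Proofs of Theorems~\ref{t:bound} and \ref{t:point}}

Write $|\theta-\theta'|(t,z)=|H-H'|(t,z)+\sum_{j\sim i}|q_{ij}-q'_{ij}|(t,x)$.

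\begin{lem}\label{l:decay}
Let $\Theta$ and $\Theta'$ be defined on one probability space and satisfy Assumptions~\ref{a:smooth} and \ref{a:revert}. Suppose that $\Theta'$ is almost surely a Doob transform of $\Theta$ on $[0,T]$. Then there are random variables $\Xi_t$ with $\E\Xi_t^4\le C$ such that, for all $t\le T$ and $z=(i,x)$,
\[
|\Theta-\Theta'|(t,z)\le\Xi_t(1+|x|^2)e^{-c(T-t)}.
\]
The constants $c,C>0$ depend only on $K$, $d$ and $\cI$.
\end{lem}

\begin{proof}
Fix a realization of the two mechanisms and a time $t$.

\emph{Step 1: a linear equation.} Let $\tilde H=(H+H')/2$. Let $\tilde q_{ij}=(q'_{ij}-q_{ij})/(\log q'_{ij}-\log q_{ij})$, with value $q_{ij}$ where the two rates agree. The mechanism $(\tilde H,\tilde q)$ obeys the first three bounds in \eqref{e:bounds} and Assumption~\ref{a:revert}. Equation \eqref{e:hj} reads
\[
\partial_t\psi+\tfrac12\Delta\psi+\tilde H\cdot\nabla\psi+\sum_{j\sim i}\tilde q_{ij}\{\psi(t,j,x)-\psi(t,i,x)\}=0 .
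\]
So $\psi$ is a local martingale along the process $(\tilde I,\tilde X)$ with this mechanism. It is a martingale, because $\psi$ has quadratic growth and the running maximum of $|\tilde X|$ has all moments.

\emph{Step 2: a moving frame.} Let $x^*$ solve $\dot x^*_s=\tilde H(s,i_o,x^*_s)$ with $x^*_t=0$, and put $Y=\tilde X-x^*$. The drift of $Y$ is $b(s,i,y)=\tilde H(s,i,x_s^*+y)-\tilde H(s,i_o,x_s^*)$. It satisfies the nonrandom bounds
\[
|b|\le K(1+|y|),\qquad y\cdot b\le|y|\,(2K-|y|/K).
\]
Let $P$ be the transition kernel of $(\tilde I,Y)$ over any unit interval after $t$, and let $V(i,y)=|y|^2$. It\^o's formula gives $PV\le\eta V+C_1$, with $\eta=e^{-1/K}$. Put $R=4C_1/(1-\eta)$.

We claim that there is a constant $p>0$ such that
\begin{equation}\label{e:overlap}
\|P(z,\cdot)-P(\tilde z,\cdot)\|_{\rm TV}\le1-p\qquad\text{if }V(z)+V(\tilde z)\le R .
\end{equation}
For $V(z)\le R$, formula \eqref{e:lik} and the bound on $|b|$ show that the relative entropy of $\W_z$ with respect to the law of $(\tilde I,Y)$, over a unit interval, is at most a constant $C_2$. The time-one laws under these $\W_z$ all dominate $\epsilon\pi_0$, for some $\epsilon>0$ and some fixed probability measure $\pi_0$. If $\pi_0(F)\ge1/2$, the entropy inequality for the partition $\{F,F^c\}$ gives
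\[
(\epsilon/2)\log\{1/P(z,F)\}\le C_2+\log2 .
\]
Thus $P(z,F)\ge p:=\exp\{-2(C_2+\log 2)/\epsilon\}$. Every measurable set or its complement has $\pi_0$-measure at least $1/2$, so \eqref{e:overlap} follows.

\emph{Step 3: contraction.} Put $\varrho(z,\tilde z)=1\{z\ne\tilde z\}(2+pv/R)$, where $v=V(z)+V(\tilde z)$. For $z\neq\tilde z$, take a maximal coupling of $P(z,\cdot)$ and $P(\tilde z,\cdot)$. If $v\le R$, the mean of $\varrho$ under this coupling is at most $2(1-p)+p=2-p$. If $v>R$, it is at most $2+p(1+\eta)v/(2R)$. In both cases it is at most $e^{-2c}\varrho(z,\tilde z)$, where
\[
e^{-2c}=\max\Big\{1-\frac p2,\ \frac{2+p(1+\eta)/2}{2+p}\Big\}<1 .
\]
Each unit-time kernel therefore reduces the $\varrho$-Lipschitz constant of a function by the factor $e^{-2c}$.

Let $u=t+\lfloor T-t\rfloor$. We have $\nabla\psi=H'-H$, and each switch changes $\psi$ by at most $2\log K$. Hence the function $(i,y)\mapsto\psi(u,i,x_u^*+y)$ has $\varrho$-Lipschitz constant at most
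\[
\Xi_t=C\{1+|H(u,o)|+|H'(u,o)|+|x^*_u|\},
\]
where we take $C\ge1$. Assumption~\ref{a:revert} gives
\[
|x_u^*|\le\int_t^ue^{-(u-s)/K}\{K+|\tilde H(s,o)|\}\,\dd s ,
\]
so $\E\Xi_t^4\le C$ by Minkowski's inequality. The martingale property and $u-t$ contractions give
\[
|\psi(t,i,x)-\psi(t,j,y)|\le C\,\Xi_t(1+|x|^2+|y|^2)e^{-2c(T-t)} .
\]

\emph{Step 4: the coefficients.} For the rates, $|q_{ij}-q'_{ij}|\le K|\psi(t,j,x)-\psi(t,i,x)|$. For the drift, $\|\nabla^2\psi\|\le2K$ gives, for every unit vector $e$ and $0<h\le1$,
\[
|e\cdot\nabla\psi(t,i,x)|\le h^{-1}|\psi(t,i,x+he)-\psi(t,i,x)|+Kh .
\]
Take $h=e^{-c(T-t)}$ and enlarge the constant in $\Xi_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
Take the coupling of Theorem~\ref{t:equiv}(iii), and condition on $(\Theta,\Theta',Z(0))$ and on the randomizer. The two intervened systems have the same initial state and the same noise covariance, and their rates are bounded above and below. For an assignment rule, treatment is the same function of the covariate path in both. Their drifts and rates differ by at most $C|\Theta-\Theta'|$, for either type of regime.

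By Girsanov's theorem, the relative entropy of the first conditional law with respect to the second, on $[0,\tau]$, is therefore at most
\[
C\,\E^*\int_0^\tau\big[|\Theta-\Theta'|\{t,Z_\G(t)\}\big]^2\,\dd t ,
\]
where $\E^*$ refers to the first conditional law. Linear growth and Gronwall's inequality give
\[
\E^*\sup_{t\le\tau}|X_\G(t)|^4\le C\Big(1+\sum_{k\le\tau}N_k\Big)^4 .
\]
By Lemma~\ref{l:decay} and Cauchy--Schwarz, the relative entropy has mean at most $Ce^{-2c(T-\tau)}$. Pinsker's inequality, Jensen's inequality and convexity of total variation complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:point}]
It suffices to show that $(\Theta,Z(0))$ has the same law in both models. We may use common constants $\alpha$ and $K$.

(a) For each finite $T$, Theorem~\ref{t:equiv} and Lemma~\ref{l:decay} provide a coupling with $Z(0)=Z'(0)$ and
\[
\E|\Theta-\Theta'|(t,z)\le C(1+|x|^2)e^{-c(T-t)} .
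\]
Letting $T\to\infty$ shows that the initial state and the values of the mechanism at finitely many points have the same joint law in both models. Mechanisms are continuous, so these laws determine the model.

(b) Take the coupling of Theorem~\ref{t:equiv} on $[0,T]$. Almost surely, $B=B'$ and $D=D'$ on $[0,T]$. These functions are analytic in $t>0$, so they agree for all $t$. By Lemma~\ref{l:gauge}, $\Theta'$ is a Doob transform of $\Theta$ on every bounded interval $[0,T']$. Lemma~\ref{l:decay}, with $T'\to\infty$, gives $\E|\Theta-\Theta'|(t,z)=0$ for all $(t,z)$. Hence $\Theta=\Theta'$ almost surely.
\end{proof}

\section{Proof of Proposition~\ref{p:sharp}}

Let $e=(1,1)^\top/\sqrt2$ and $M=e\cdot Z$. In every model below, the component of $Z$ orthogonal to $e$ is the same independent Ornstein--Uhlenbeck process. It therefore suffices to compare the laws of $M$. We use the innovation theorem and the Kalman--Bucy filter \citep[Chapters 7 and 10]{ls01}, and write $\hat W$ for the innovation Brownian motion. The sub-Gaussian bounds in (a)--(c) follow from Fernique's theorem.

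(a) The first model has $H(t,x)=-x$, so $\beta=0$. The second has
\[
H(t,x)=-x-(e\cdot x)e+V_te,\qquad \dd V=-V\dd t+\sqrt3\,\dd W^0,\qquad V_0\sim N(0,1),
\]
with $V_0$, the Brownian motion $W^0$ and $W$ independent. The process $V$ is H\"older of every order below $1/2$, and $\dd M=(-2M+V)\dd t+e\cdot\dd W$.

The filtering variance of $V$ solves $\dot\Sigma=-2\Sigma+3-\Sigma^2$ with $\Sigma_0=1$, so $\Sigma\equiv1$. The filtered mean $\hat V$ and the observation then satisfy
\[
\dd\hat V=-\hat V\dd t+\dd\hat W,\qquad \dd M=(-2M+\hat V)\dd t+\dd\hat W .
\]
Both start at zero, so $\hat V=M$. Hence $\dd M=-M\dd t+\dd\hat W$, as in the first model. With the dose held at $1$, the drift of $L$ is $-3L/2-1/2+V/\sqrt2$. Thus $\beta=-(1-e^{-3\tau/2})/3\ne0$.

(b) In the second model of (a), the values of $Z$ on the grid depend on $V$ only through the integrals $\int_{k\delta}^{(k+1)\delta}e^{2s}V_s\,\dd s$. On each cell, replace $V$ by the multiple of a fixed smooth nonnegative bump, supported inside the cell, that has the same integral. The new confounder is smooth, exogenous, centred and Gaussian. The law on the grid and the value of $\beta$ are unchanged.

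(c) The first model has $H(t,x)=-x+\xi e$ with $\xi\sim N(0,1/2)$, so $\beta=0$. The conditional mean of $\xi$ given the history is $(M_t+\int_0^tM_s\,\dd s)/(2+t)$. Therefore $Z$ has the same law as under the mechanism
\[
H'(t,x)=-x+\frac{(e\cdot x)e}{2+t}+\frac{e}{2+t}\int_0^tM_s\,\dd s .
\]
This is continuously differentiable in $t$ and obeys the required bounds, but it responds to the past. With the dose held at $1$, the mean $f$ of $L$ solves
\[
\dot f=-f+\frac{1+f+\int_0^t(1+f)\,\dd s}{2(2+t)},\qquad f(0)=0 .
\]
The derivative is positive at time $0$, and it would be positive at a first return to zero. So $\beta=f(\tau)>0$.

(d) Let $v_t=e^{\min(t,T)-T}$. The first model has $H(t,x)=-x+\xi v_te$, where $\xi=\pm1$ with equal probabilities, so $\beta=0$. For $t\le T$, the log likelihood ratio of $\xi=1$ against $\xi=-1$ is
\[
2\int_0^tv_s(\dd M_s+M_s\,\dd s)=2v_tM_t .
\]
On $[0,T]$, the observed law is thus that of the nonrandom mechanism
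\[
H'(t,x)=-x+v_t\tanh(v_t\,e\cdot x)\,e .
\]
Both models satisfy the assumptions with constants free of $T$. In the second, with the dose held at $1$,
\[
\beta=\int_0^\tau e^{s-\tau}\frac{v_s}{\sqrt2}\,\E\tanh\frac{v_s\{1+L(s)\}}{\sqrt2}\,\dd s .
\]
As $T\to\infty$, the moments of $L(s)$ stay bounded and $\E L(s)\to0$, uniformly for $s\le\tau$. Hence
\[
\beta\sim\tfrac12e^{-2T}\int_0^\tau e^{3s-\tau}\dd s .
\]
For two laws with bounded second moments, Cauchy--Schwarz bounds the squared difference of the means by a constant times their total variation distance. This gives the last claim. \qed

\begin{thebibliography}{99}\small

\bibitem[Abbring and van den Berg(2003)]{abbring03} Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.

\bibitem[Clark(1991)]{clark91} Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In \emph{Applied Stochastic Analysis}. Gordon and Breach.

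\bibitem[Conforti and L\'eonard(2017)]{cl17} Conforti, G. and L\'eonard, C. (2017). Reciprocal classes of random walks on graphs. \emph{Stochastic Processes and their Applications} 127, 1870--1896.

\bibitem[Diaconis and Freedman(1980)]{df80} Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Annals of Probability} 8, 115--130.

\bibitem[Hairer and Mattingly(2011)]{hm11} Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

\bibitem[Heckman(1981)]{heckman81} Heckman, J. J. (1981). Heterogeneity and state dependence. In \emph{Studies in Labor Markets}. University of Chicago Press.

\bibitem[Honor\'e(1993)]{honore93} Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. \emph{Review of Economic Studies} 60, 241--246.

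\bibitem[Hu and Shum(2012)]{hs12} Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics} 171, 32--44.

\bibitem[Ikeda and Watanabe(1989)]{iw89} Ikeda, N. and Watanabe, S. (1989). \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland.

\bibitem[Jacod and Shiryaev(2003)]{js03} Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Kasahara and Shimotsu(2009)]{ks09} Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. \emph{Econometrica} 77, 135--175.

\bibitem[Liptser and Shiryaev(2001)]{ls01} Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem[Pennig et al.(2026)]{pennig26} Pennig, L., Mogensen, S. W. and Kilbertus, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

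\bibitem[Robins(1986)]{robins86} Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

\bibitem[Rogers and Pitman(1981)]{rp81} Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Annals of Probability} 9, 573--582.

\bibitem[Ryalen et al.(2026)]{ryalen26} Ryalen, P. C., Stensrud, M. J. and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

\bibitem[Rytgaard et al.(2022)]{rytgaard22} Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Annals of Statistics} 50, 2469--2491.

\bibitem[Sun and Crawford(2022)]{sun22} Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.

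\bibitem[Vicente and Salehkaleybar(2026)]{vicente26} Vicente, A. L. G. and Salehkaleybar, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

\bibitem[Wang et al.(2024)]{wang24} Wang, Y., Huang, B., Huang, W., Geng, X. and Gong, M. (2024). Identifiability analysis of linear ODE systems with hidden confounders. arXiv:2410.21917.

\bibitem[Wendland et al.(2026)]{wendland26} Wendland, J., Freitag, N. and Kschischo, M. (2026). Observable neural ODEs for identifiable causal forecasting in continuous time. arXiv:2604.26070.

\bibitem[Ying(2022)]{ying22} Ying, A. (2022). Causality for complex continuous-time functional longitudinal studies. arXiv:2206.12525.

\bibitem[Ying(2024)]{ying24} Ying, A. (2024). Dynamic treatment effects under functional longitudinal studies. arXiv:2406.06868.

\bibitem[Ying et al.(2023)]{ying23} Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. \emph{Journal of the Royal Statistical Society, Series B} 85, 684--704.

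\bibitem[Zhu and Zhou(2026)]{zhu26} Zhu, H. and Zhou, Y. (2026). Estimating causal effects of continuous-time dynamic treatments with unmeasured confounders. arXiv:2604.00544.

\end{thebibliography}

\end{document}
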